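# SHARP ASYMPTOTIC COST OF RARE-EVENT SIMULATION FOR NEARLY QUADRATIC CONVEX LOSSES IN FIXED DIMENSION, WITH APPLICATIONS TO VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many evaluations of a loss function are needed to estimate a small tail probability, when the loss is convex and lies within a fixed factor of a known positive definite quadratic form. The number $m\ge2$ of risk factors is fixed, and their distribution is elliptical with, for example, normal, Laplace, Weibull or lognormal tails. For Laplace factors and a relative error that tends to zero slowly, the worst-case cost is asymptotic to an explicit constant times $(H/\ln H)^{(m-1)/2}$, where $H$ is the hazard function of the quadratic form at the threshold. The constant contains the density of the thinnest covering of $\mathbb R^{m-1}$ by equal balls. The lower bound holds for all adaptive, randomized methods, and an unbiased estimator based on a hazard function transformation attains it.

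## 1 INTRODUCTION

We study the estimation of the probability that a portfolio loss exceeds a high threshold. Revaluing the portfolio is the expensive part of such a simulation, so we measure cost by the number of evaluations of the loss. A cheap quadratic approximation is usually available. Following Glasserman, Heidelberger and Shahabuddin (2000), one designs a change of measure for the approximation and then applies it to the true loss.

Huang and Shahabuddin (2003) carried out this program for delta-hedged portfolios with multivariate Laplace risk factors. There the quadratic approximation is heavy-tailed, and they used its hazard function to obtain a light-tailed problem, extending the hazard rate twisting of Juneja and Shahabuddin (2002). They proved logarithmic efficiency for the approximation and reported good experimental results for the true loss. This leaves two questions. How efficient can any method be for the true loss? And how much is the approximation worth?

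Later work gives logarithmic efficiency for wider classes of functions (Huang and Shahabuddin 2004), including functions available only as a black box (Deo and Murthy 2021). Bounded relative error can be obtained when the dominating point and the local structure of the event are known (see, e.g., Nagaraj et al. 2016). When an important region is missed, importance sampling can fail badly (Glasserman and Wang 1997, Arief et al. 2021). The closest optimality result that we know is that of Bernard et al. (2021), who find the best deterministic rate for the *absolute* error in a failure probability of a Lipschitz function. Bousquet (2024) notes that turning convexity into bounds on the *relative* error is largely open.

This paper answers both questions for convex losses in fixed dimension. Suppose that the loss lies between $Q$ and $(1+\zeta)Q$, where $Q$ is positive definite and $\zeta>0$ is fixed. For $m=d+1$ Laplace factors, and a relative error tending to zero slowly, the worst-case cost is asymptotic to

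$$c_d\,\vartheta_d\,\sigma(D)\left(\frac{H}{d\ln H}\right)^{d/2}.$$

Here $H$ is asymptotic to $-\ln P(Q>y)$ at the threshold $y$, $c_d$ is an elementary constant, and $\vartheta_d$ is the ball covering density of $\mathbb R^d$. The factor $\sigma(D)\in(0,1]$ is determined by $\zeta$ and the eigenvalues of $Q$, and it is the whole worst-case value of the approximation. With a slightly larger budget an unbiased estimator succeeds with probability tending to 1. With a slightly smaller one, the worst-case success probability of every method tends to 0. We also find the dependence on the accuracy, up to the point where the logarithmic saving disappears, and the exact order of the set-up cost of bounded relative error.

Several of our tools are classical. Hiding random bumps in a function goes back to Bakhvalov (see Novak 1988). Covering densities govern the best approximation of convex bodies by polytopes (Schneider 1981, Gruber 1993). The algorithm uses directional simulation (Bjerager 1988), an outer approximation of the event as in Arief et al. (2021), and a defensive mixture (Hesterberg 1995).

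## 2 A GENERAL PROBLEM

Fix $m\ge2$, and put $d=m-1$ and $\kappa=d/2$. Let $X=RU$, where $U$ has the uniform distribution $\sigma$ on the unit sphere $\mathbb S\subset\mathbb R^m$, and $R>0$ is independent of $U$. Centered elliptical distributions take this form after a linear change of variables.

We assume that $R$ has a positive continuous density on $(0,\infty)$, with hazard rate $\lambda_R$ and hazard function $\Lambda_R$. Let $r=\Lambda_R^{-1}$ and $k(t)=r(t)\lambda_R(r(t))$. We assume that $k$ is bounded near 0 and that

$$k(t)\sim k_0t^{\tau}\quad(t\to\infty)\qquad\text{for some }k_0,\tau>0. \tag{1}$$

This holds with $\tau=1$ for normal or Laplace $X$ and for Weibull $R$. It holds with $\tau=1/2$ for lognormal $R$. It excludes Pareto tails.

Fix $\zeta>0$ and $1=\lambda_1\ge\dots\ge\lambda_m>0$, and let

$$Q(x)=\sum_{i=1}^m\lambda_ix_i^2,\qquad Q^*(x)=\sum_{i=1}^m x_i^2/\lambda_i .$$

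Let $\mathcal L$ be the class of convex functions $h$ on $\mathbb R^m$ with $Q\le h\le(1+\zeta)Q$. The problem is to estimate $\alpha=P(h(X)>y)$ for an unknown $h\in\mathcal L$.

A *method with budget $n$* knows $Q$, $\zeta$, $y$ and the law of $X$. It evaluates $h$ at no more than $n$ points, chosen sequentially and possibly at random, and returns a number $\hat\alpha$. All other computation is free. Adaptive importance sampling, splitting and surrogate-based methods are all of this form.

Limits are taken as $y\to\infty$. The letters $c,C$ denote positive constants that may depend on the model and on fixed tolerances $\delta,\eta$, but not on $y$, $h$ or the required accuracy. Put

$$H=\Lambda_R(\sqrt y),\qquad K=k(H),\qquad D=\{u\in\mathbb S:Q^*(u)\le1+\zeta\}.$$

By (1), $\ln K$ and $\ln H$ have the same order. The set $D$ contains a neighborhood of the first unit vector $e_1$, so $\sigma(D)>0$. Its boundary has measure zero, since it lies in the zero set of the nonzero quadratic form $Q^*(u)-(1+\zeta)|u|^2$.

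## 3 PRELIMINARIES

Distances on $\mathbb S$ are angles, and a *cap* is a closed ball for this distance. A cap of radius $\varphi$ has measure

$$a(\varphi)\sim\varphi^d/c_d\quad(\varphi\to0),$$

where $c_d$ is the area of $\mathbb S$ divided by the volume of the unit ball of $\mathbb R^d$.

### 3.1 The Hazard Function Transformation of the Radius

As in Lemma 4.1 of Huang and Shahabuddin (2003), $T=\Lambda_R(R)$ is exponential with rate 1. Let $A=\{h>y\}$ and $A_t=\{u\in\mathbb S:r(t)u\in A\}$, with $A_t=\emptyset$ for $t\le0$. One evaluation decides whether $u\in A_t$, and we call this *testing $u$ at level $t$*. Since $\{h\le y\}$ is convex and contains 0, the sets $A_t$ increase with $t$. Hence, for every $t$,

$$\alpha=\int_0^\infty\sigma(A_v)e^{-v}\,dv\ \ge\ \sigma(A_t)e^{-t}. \tag{2}$$

Define

$$J=\lceil H+\kappa\ln K\rceil,\qquad K'=\sup_{0<t\le J+2}k(t),\qquad\varphi(s)=\arccos e^{-s/K'}.$$

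By (1), $K'\sim K$. Thus $\varphi(s)\sim\sqrt{2s/K}$ uniformly for $0<s\le C\ln K$. We write $\varphi_1=\varphi(1)$ and $a_1=a(\varphi_1)$, so that $a_1$ has exact order $K^{-\kappa}$. Since $(\ln r)'=1/k$, we have $r(J)\sim\sqrt y$ and

$$r(t)/r(t+s)\le\cos\varphi(s)\qquad(0<t<t+s\le J+2). \tag{3}$$

**Lemma 3.1** *Let $u\in A_t$.*

*(i) If $s>0$ and $t+s\le J+2$, then $u$ lies in a cap of radius $\varphi(s)$ that is contained in $A_{t+s}$.*

*(ii) The point $u$ lies in a cap contained in $A_t$ whose center $v$ satisfies $Q^*(v)\le(1+\zeta)r(t)^2/y$.*

*Proof.* Separate $r(t)u$ strictly from the closed convex set $\{h\le y\}$. This gives $v\in\mathbb S$ such that $\{x:\langle x,v\rangle\ge b\}\subset A$, where $b=r(t)\langle u,v\rangle\in(0,r(t)]$. For $t'\ge t$, the set $A_{t'}$ therefore contains the cap with center $v$ and radius $\arccos(b/r(t'))$, and this cap contains $u$. For $t'=t+s$ its radius is at least $\varphi(s)$, by (3). Every point of a cap lies in a subcap of any smaller radius, which proves (i).

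The half-space misses the ellipsoid $\{(1+\zeta)Q\le y\}$, on which the maximum of $\langle x,v\rangle$ is $\sqrt{yQ^*(v)/(1+\zeta)}$. This maximum is thus at most $b\le r(t)$. Taking $t'=t$ proves (ii). ■

### 3.2 Hazard Rate Twisting

Let $t_0=\inf\{t:A_t\ne\emptyset\}$. Since $h\ge Q$, we have $e_1\in A_t$ for all $t>H$, so $t_0\le H$. Lemma 3.1(i) and (2) give

$$\alpha\ge a_1e^{-t_0-1}\ge ce^{-J}. \tag{4}$$

Now twist $T$ exponentially by $\theta=1-1/H$, so that it has mean $H$, and leave $U$ unchanged. This is hazard rate twisting of $R$. On $A$ we have $T\ge t_0$, so the likelihood ratio satisfies

$$He^{-\theta T}\le He^{1-t_0}\le CHK^{\kappa}\alpha. \tag{5}$$

Thus $O(HK^\kappa/\varepsilon^2)$ samples give relative error $\varepsilon$ for every $h\in\mathcal L$. We will use this sampler as a safeguard.

### 3.3 Coverings by Caps

Let $\vartheta_d$ be the least density of a covering of $\mathbb R^d$ by equal balls (Rogers 1964). Thus $\vartheta_1=1$, and $\vartheta_2=2\pi/\sqrt{27}$ (Kershner 1939). We use the following standard fact (Schneider 1981, Gruber 1993). If $\Omega\subset\mathbb S$ is closed, $\sigma(\Omega)>0$ and $\sigma(\partial\Omega)=0$, then the least number of caps of radius $\varphi$ that cover $\Omega$ is

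$$(1+o(1))\,\vartheta_d\,\sigma(\Omega)/a(\varphi)\qquad(\varphi\to0). \tag{6}$$

We also need to know that fewer caps miss a fixed proportion of $\Omega$.

**Lemma 3.2** *For such an $\Omega$ and $\delta\in(0,1)$, there is $\mu>0$ with the following property. For all small $\varphi$, any family of at most $(1-\delta)\vartheta_d\sigma(\Omega)/a(\varphi)$ caps of radius $\varphi$ leaves uncovered a subset of $\Omega$ of measure at least $\mu$.*

*Proof.* Let $G$ be the set of centers and $W$ the uncovered part of $\Omega$. Fix $\eta\in(0,1)$ with $(1+\eta)^{-d}\ge1-\delta/2$. Among the points of $\Omega$ farther than $(1+\eta)\varphi$ from $G$, choose a maximal set $G'$ with mutual distances greater than $\eta\varphi$.

The caps of radius $\eta\varphi/2$ around $G'$ are disjoint and miss the given caps. They lie in the $\varphi$-neighborhood of $\Omega$, whose measure is $\sigma(\Omega)+o(1)$. Hence $|G'|\le(\sigma(W)+o(1))/a(\eta\varphi/2)$. The caps of radius $(1+\eta)\varphi$ around $G\cup G'$ cover $\Omega$, so (6) gives

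$$(1-\delta/2)\vartheta_d\sigma(\Omega)\le(1-\delta)\vartheta_d\sigma(\Omega)+(2/\eta)^d\sigma(W)+o(1).$$

This bounds $\sigma(W)$ away from zero. ■

## 4 THE OPTIMAL NUMBER OF EVALUATIONS

### 4.1 A Sharp Threshold

For $\gamma>0$ define

$$N(\gamma)=c_d\,\vartheta_d\,\sigma(D)\left(\frac{K}{2\gamma}\right)^{\kappa}. \tag{7}$$

**Theorem 4.1** *In the setting of Section 2, let $\varepsilon=\varepsilon(y)\in(0,1)$ be such that*

$$\gamma=\ln(\varepsilon^2K^\kappa)\to\infty,$$

*and fix $\delta\in(0,1)$.*

*(a) For every method with budget $(1-\delta)N(\gamma)$ there is an $h\in\mathcal L$ such that*

$$P(|\hat\alpha-\alpha|\le\varepsilon\alpha)\le C\sqrt\varepsilon+o(1).$$

*The right side does not depend on the method. This remains true if each evaluation also returns all derivatives of $h$ that exist at the point.*

*(b) There is a method with budget $(1+\delta)N(\gamma)$ that is unbiased and has $\operatorname{Var}(\hat\alpha)=o(\varepsilon^2\alpha^2)$, uniformly in $h\in\mathcal L$. It uses each evaluation only to decide whether $h(x)>y$.*

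If also $\varepsilon\to0$, the least budget that gives relative error $\varepsilon$ at any fixed confidence level in $(0,1)$ is therefore asymptotic to $N(\gamma)$. For a sufficiently small fixed $\varepsilon$, it has exact order $(K/\ln K)^\kappa$.

The number $\gamma$ is a depth on the hazard scale. A half-space that reaches $\gamma$ levels below level $H$ adds probability of order $K^{-\kappa}e^{\gamma-H}=\varepsilon^2e^{-H}$ to the event $\{T>H\}$. About $\varepsilon^{-2}$ such half-spaces double its probability, and random fluctuations in their number then cause relative error about $\varepsilon$. So deeper half-spaces have to be found one by one, while shallower ones can be sampled. Finding them is a covering problem for caps of radius $\sqrt{2\gamma/K}$.

### 4.2 The Lower Bound

*Proof.* (of Theorem 4.1(a)) Fix a small $\eta\in(0,\zeta)$. Put

$$D^-=\{u\in\mathbb S:Q^*(u)\le1+\zeta-\eta\},\qquad s=(1+\eta)\gamma,\qquad\rho=r(H-s).$$

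Define small angles $\phi,\psi$ by $\cos\phi=\rho/\sqrt y$ and $\sin\psi=\tan\phi$. Since $s=O(\ln K)$, (1) gives $\psi\sim\phi\sim\sqrt{2s/K}$. We take $\eta$ so small that, for large $y$,

$$(1-\delta)N(\gamma)\le(1-\delta/2)\,\vartheta_d\,\sigma(D^-)/a(\psi). \tag{8}$$

*The losses.* Let $h_0$ be the square of the norm whose unit ball is the convex hull of $\{|x|\le1\}$ and $\{(1+\zeta)Q\le1\}$. Both sets lie in $\{Q\le1\}$, so

$$Q(x)\le h_0(x)\le\min\{|x|^2,(1+\zeta)Q(x)\}.$$

For $u\in D$, both sets lie in $\{\langle x,u\rangle\le1\}$. Hence $h_0(x)=|x|^2$ whenever $x/|x|\in D$.

For $u\in D^-$ let $\ell_u(x)=y+2\rho(\langle x,u\rangle-\rho)$. For $b>0$, completing the square gives

$$\max_x\,[\ell_u(x)-bQ(x)]=\rho^2\left(\tan^2\phi-1+Q^*(u)/b\right). \tag{9}$$

With $b=1+\zeta$ this is negative for large $y$. So for every finite $\Pi\subset D^-$,

$$h_\Pi=\max\Big\{h_0,\ \max_{u\in\Pi}\ell_u\Big\}\in\mathcal L .$$

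Let $O_u$ be the open ball with center $\rho u$ and radius $\rho\tan\phi$. The directions of the points of its closure lie within $\psi$ of $u$, and hence in $D$ for large $y$. On this closure,

$$\ell_u(x)-h_0(x)=\rho^2\tan^2\phi-|x-\rho u|^2. \tag{10}$$

The convex set $\{\ell_u>h_0\}$ thus contains $O_u$ and misses its boundary, so it equals $O_u$. Consequently $h_\Pi$ is determined near any $x\ne0$ by the points of $\Pi$ within distance $\psi$ of $x/|x|$. Near 0 it equals $h_0$.

*Their probabilities.* The event $\{h_\Pi>y\}$ is the disjoint union of $\{h_0>y\}$, which has probability at most $e^{-H}$, and $\bigcup_{u\in\Pi}E_u$, where

$$E_u=\{\ell_u>y\ge h_0\}=\{x:\langle x,u\rangle>\rho,\ |x|^2\le y\}.$$

Two such sets are disjoint if their directions $u$ are more than $2\phi$ apart. The probability $q=P(X\in E_u)$ does not depend on $u$. By (3), $X\in E_u$ if $U$ is within $\varphi_1$ of $u$ and $H-s+1<T\le H$. Thus

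$$q\ge a_1(e^{s-1}-1)e^{-H}\ge c\,\varepsilon^2e^{\eta\gamma}e^{-H}.$$

Let $\Pi$ be a Poisson process on $D^-$ with intensity $\nu\sigma$, where

$$\nu=\max\{\varepsilon^{-1},\ \varepsilon^{-2}e^{-\eta\gamma}\}.$$

Then $\nu q\ge ce^{-H}$. Hence, for a constant $C_1$, we have $\alpha\le C_1\nu q$ whenever $|\Pi|\le2\nu$. By Chebyshev's inequality, $P(|\Pi|>2\nu)\le1/\nu$. Also, since $\nu\le\varepsilon^{-2}$,

$$\nu\,a(2\phi)\le C\gamma^\kappa e^{-\gamma}\to0. \tag{11}$$

*What a method can learn.* Condition on the method's own random numbers. When it evaluates $x\ne0$, reveal all points of $\Pi$ in the cap of radius $\psi$ around $x/|x|$. This determines the answer, including any derivatives. Let $W$ be the part of $D^-$ outside all these caps when the method stops. By (8) and Lemma 3.2, $\sigma(W)\ge\mu$ for a constant $\mu>0$.

Each cap is determined by what was revealed earlier. By induction on the number of evaluations, the unrevealed part of $\Pi$ is conditionally a Poisson process on $W$ with intensity $\nu\sigma$. Write it as $\xi_1,\dots,\xi_{n'}$, where $\xi_1,\xi_2,\dots$ are independent and uniform on $W$, and $n'$ is an independent Poisson variable with mean $\nu\sigma(W)$.

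Let $\alpha_i$ be the tail probability of the loss built from the revealed points and $\xi_1,\dots,\xi_i$. This sequence is nondecreasing, and $\alpha=\alpha_{n'}$. Call $i$ *regular* if $\alpha_{i+1}=\alpha_i+q$. The index $n'$ is regular unless $\xi_{n'+1}$ is within $2\phi$ of $\Pi$. That has probability at most $\nu a(2\phi)/\mu$, which is $o(1)$ by (11).

Now condition on the revealed data and on the whole sequence $(\xi_i)$. This fixes $\hat\alpha$ and all the $\alpha_i$, while $n'$ remains Poisson. The values $\alpha_i$ at distinct regular indices differ by at least $q$. So at most $2C_1\varepsilon\nu+1$ regular indices satisfy $|\hat\alpha-\alpha_i|\le C_1\varepsilon\nu q$. A Poisson variable with mean at least $\mu\nu$ takes any given value with probability at most $(\mu\nu)^{-1/2}$. Averaging over everything, including $\Pi$, we obtain

$$P(|\hat\alpha-\alpha|\le\varepsilon\alpha)\le\frac1\nu+o(1)+\frac{2C_1\varepsilon\nu+1}{\sqrt{\mu\nu}}\le C\sqrt\varepsilon+o(1). \tag{12}$$

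The last step uses $\nu\ge1/\varepsilon$ and $\varepsilon\sqrt\nu\le\sqrt\varepsilon+e^{-\eta\gamma/2}$. Some value of $\Pi$ satisfies the same bound. ■

### 4.3 An Importance Sampling Algorithm That Attains the Bound

The algorithm has parameters $\gamma\ge2$ and $\eta\in(0,1/4)$. Put $s=(1-2\eta)\gamma$. Let $G$ be a smallest set of centers of caps of radius $\varphi(s)$ that cover

$$D^+=\{u\in\mathbb S:Q^*(u)\le1+\zeta+\eta\}.$$

Let $F\subset\mathbb S$ be a maximal set with mutual distances greater than $\varphi_1$. Every cap of radius $\varphi_1$ meets $F$. For $b\ge1$, a cap of radius $b\varphi_1$ contains at most $Cb^d$ points of $F$.

Let $f(u)$ be the least integer $i\in[1,J]$ with $u\in A_i$, or $\infty$ if there is none. Bisection finds $f(u)$ with $O(\ln K)$ evaluations.

**Preprocessing:**

1. Draw $n_1=\lceil K^{\kappa/2}\rceil$ independent uniform directions $U_i$, and set
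$$\tilde\alpha=e^{-J}+\frac1{n_1}\sum_{i=1}^{n_1}e^{-f(U_i)},\qquad j=\lfloor\ln(1/\tilde\alpha)-\eta\gamma\rfloor .$$
2. Test every point of $G$ at level $j-1$, and let $G_+=G\cap A_{j-1}$.
3. Let $F_+$ be the set of points of $F$ within $2\varphi(s)+2\varphi_1$ of $G_+$. Test each $z\in F_+$ at levels $j-1,j-2,j-4,\dots$ until the first negative answer. If $z\in A_{j-1}$, find $f(z)$ by bisection between the last two levels.
4. Form the following *pieces*: the set $\{T>j-1-s\}$ and, for each $z\in F_+\cap A_{j-1}$, the set
$$\{\operatorname{dist}(U,z)\le2\varphi_1,\ T>f(z)-2\}.$$
Let $\bar p$ be the sum of their probabilities, and let $\chi(x)$ be the number of pieces that contain $x$.

If Step 3 is about to exceed $\eta N(\gamma)$ evaluations, abandon it and use $\mathbb R^m$ as the only piece.

**Generating one replication:**

1. With probability $1/2$, choose a piece with probability proportional to its mass, and draw $X$ conditioned on that piece. Otherwise draw $X$ by the hazard rate twisting of Section 3.2.
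2. Evaluate $h(X)$ and return $I(h(X)>y)\,l(X)$, where
$$l(X)=\left[\frac{\chi(X)}{2\bar p}+\frac{e^{\theta T}}{2H}\right]^{-1}.$$

The function $l$ is the likelihood ratio of the mixture. So a replication has conditional mean $\alpha$, whatever the outcome of the preprocessing. For the proof of Theorem 4.1(b) we need a lemma.

**Lemma 4.2** *For each $\delta>0$ there are $\eta,\gamma_0,C>0$ such that the following holds for all large $y$, all $\gamma\in[\gamma_0,\kappa\ln K]$ and all $h\in\mathcal L$. The preprocessing uses at most $(1+\delta)N(\gamma)$ evaluations, and the average of $n$ replications has variance at most $Ce^{(1-\eta)\gamma}\alpha^2/n$.*

*Proof.* (of Lemma 4.2) Step 1 costs $O(K^{\kappa/2}\ln K)=o(N(\gamma))$, and Step 3 costs at most $\eta N(\gamma)$. By (6), Step 2 costs at most

$$|G|=(1+o(1))\,\frac{\sigma(D^+)}{\sigma(D)}\,(1-2\eta)^{-\kappa}N(\gamma).$$

Taking $\eta$ small gives the bound on the cost.

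*A good event.* The fraction of the sampled directions that lie in $A_i$ is at most $e^i\tilde\alpha\le e^{i-j-\eta\gamma}$. Let $\mathcal E$ be the event that

$$\sigma(A_i)\le e^{i-j-\eta\gamma}+K^{-\kappa/8}\quad\text{for all integers }i\le J. \tag{13}$$

Hoeffding's inequality, applied at each level $1,\dots,J$, gives $P(\mathcal E^c)\le J\exp(-2K^{\kappa/4})$.

Note that $j\le J$. On $\mathcal E$ we therefore have $\sigma(A_j)\le\beta$, where $\beta=e^{-\eta\gamma}+K^{-\kappa/8}$. By Lemma 3.1(ii), every point of $A_j$ lies in a cap of measure at most $\beta$ whose center has $Q^*\le1+\zeta+o(1)$. For large $\gamma_0$ and $y$, uniform continuity of $Q^*$ on $\mathbb S$ gives $A_j\subset D^+$.

*On $\mathcal E$, Step 3 is not abandoned.* For $i\le J$, each $z\in F\cap A_i$ lies in a cap of radius $\varphi_1$ inside $A_{i+1}$. No point belongs to more than $C$ of these caps, so

$$|F\cap A_i|\le C\sigma(A_{i+1})/a_1. \tag{14}$$

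Choose a maximal subset of $G_+$ with mutual distances greater than $4\varphi_1$. Its points lie in disjoint caps of radius $\varphi_1$ inside $A_j$, so there are at most $\beta/a_1$ of them. Every point of $F_+$ is within $2\varphi(s)+6\varphi_1\le C\sqrt\gamma\,\varphi_1$ of one of them. Hence $|F_+|\le C\beta\gamma^\kappa K^\kappa$.

A point that is positive at exactly $b$ of the levels $j-2^i$, $i\ge0$, costs at most $1+2b$ evaluations, including the bisection. By (13) and (14), the full cost of Step 3 is at most

$$|F_+|+2\sum_{i\ge0:\ 2^i<j}|F\cap A_{j-2^i}|\le CK^\kappa\left(\beta\gamma^\kappa+K^{-\kappa/8}\ln K\right).$$

Its ratio to $N(\gamma)$ is at most

$$C\gamma^{2\kappa}e^{-\eta\gamma}+CK^{-\kappa/8}(\ln K)^{2\kappa+1}.$$

This is less than $\eta$ for large $\gamma_0$ and $y$.

*On $\mathcal E$, the pieces cover $A$.* Let $u\in A_t$. If $t>j-1-s$, the first piece contains $r(t)u$. Otherwise Lemma 3.1(i) puts $u$ in a cap of radius $\varphi(s)$ inside $A_{j-1}$. The center of this cap is in $D^+$, so the cap contains a point of $G$. That point belongs to $G_+$ and is within $2\varphi(s)$ of $u$.

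The same lemma puts $u$ in a cap of radius $\varphi_1$ inside $A_{t+1}\subset A_{j-1}$. This cap contains some $z\in F$. Then $z\in F_+\cap A_{j-1}$, $\operatorname{dist}(u,z)\le2\varphi_1$ and $f(z)<t+2$. So $r(t)u$ lies in the piece of $z$.

*The variance.* On $\mathcal E$, (14) and (2) give

$$\bar p\le e^{s+1-j}+Ca_1\sum_{i=1}^J|F\cap A_i|e^{-i}\le Ce^{(1-\eta)\gamma}\tilde\alpha+C\alpha .$$

Since $T\ge f(U)$ implies $X\in A$, we have $E(e^{-f(U)})\le\alpha$. Together with (4), this gives $E(\tilde\alpha)\le C\alpha$.

Given the preprocessing, the second moment of a replication is $\int_Al\,dP$, where $P$ is the original law of $X$. On $\mathcal E$ this is at most $2\bar p\alpha$. By (5), it is always at most $CHK^\kappa\alpha^2$. Its expectation is therefore at most

$$Ce^{(1-\eta)\gamma}\alpha^2+CHK^\kappa J\exp(-2K^{\kappa/4})\,\alpha^2,$$

and the second term is $o(\alpha^2)$. The replications are conditionally independent with conditional mean $\alpha$, so the variance bound follows. ■

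*Proof.* (of Theorem 4.1(b)) Apply Lemma 4.2 with $\delta/2$, and take $n=\lfloor\delta N(\gamma)/2\rfloor$. Since $\varepsilon^2K^\kappa=e^\gamma$,

$$\frac{\operatorname{Var}(\hat\alpha)}{\varepsilon^2\alpha^2}\le\frac{Ce^{(1-\eta)\gamma}\gamma^\kappa}{\varepsilon^2K^\kappa}=C\gamma^\kappa e^{-\eta\gamma}\to0.\qquad■$$

The upper bound uses $Q\le h\le(1+\zeta)Q$ only through the inclusions $\{Q>y\}\subset A\subset\{(1+\zeta)Q>y\}$. So the approximation need only be valid at the threshold.

Theorem 4.1 also holds, with $\sigma(D)$ replaced by 1, for the class of *all* convex $h$ with $h(0)\le y$ and $\alpha\ge e^{-H}$. For the upper bound, take $D^+=\mathbb S$, so that Lemma 3.1(ii) is not needed, and note that $t_0\le H$ because $\alpha\le e^{-t_0}$. For the lower bound, the losses of Section 4.2 with all $\lambda_i=1$ belong to this class. In this sense the approximation saves exactly the factor $\sigma(D)$.

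### 4.4 The Set-Up Cost of Bounded Relative Error

Say that a scheme has *bounded relative error with set-up $n_0(y)$* if, for every $n\ge1$, it uses at most $n_0(y)+n$ evaluations and has mean squared error at most $v\alpha^2/n$. Here $v$ must be independent of $n$, of $h\in\mathcal L$ and of all large $y$.

**Theorem 4.3** *In the setting of Section 2, bounded relative error is achievable with $n_0=O(K^\kappa)$. Every scheme with bounded relative error has $\liminf n_0/K^\kappa>0$.*

*Proof.* The first statement is Lemma 4.2 with $\gamma=\gamma_0$.

Suppose that $n_0/K^\kappa\to0$ along a sequence of thresholds. Along it, let $\gamma\to\infty$ so slowly that $n_0=o(N(\gamma))$ and $\varepsilon^2:=e^\gamma K^{-\kappa}\to0$. Then $n=\lceil4v/\varepsilon^2\rceil$ is also $o(N(\gamma))$. By Markov's inequality, the scheme has relative error at most $\varepsilon$ with probability at least $3/4$. This contradicts Theorem 4.1(a). ■

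## 5 APPLICATIONS TO VALUE-AT-RISK

### 5.1 Delta-Hedged Portfolios with Laplace Risk Factors

In Huang and Shahabuddin (2003), the change in the risk factors is a linear image of $X=\sqrt B\,Z$, where $B$ is exponential with rate 1 and $Z$ is an independent standard normal vector. The linear map is chosen so that the delta-gamma approximation of the loss $L$ is $a_0+\sum_i\lambda_iX_i^2$. For a portfolio of short calls and puts priced by the Black–Scholes formula, as in their experiments, the loss is convex. We assume that all the eigenvalues are positive, choose units so that $\lambda_1=1$, and take $h(X)=L-a_0$. A two-sided bound on the relative error of the approximation reduces to the form in Section 2 by rescaling.

The density of $R=|X|$ is proportional to

$$r^{m-1}\int_0^\infty b^{-m/2}e^{-b-r^2/(2b)}\,db .$$

This tends to 0 as $r\to0$. By the Laplace method, it is asymptotic to a constant times $r^{(m-1)/2}e^{-\sqrt2r}$ as $r\to\infty$. Hence $\lambda_R(r)\to\sqrt2$, assumption (1) holds, and $K\sim H\sim\sqrt{2y}$. Also $-\ln P(Q(X)>y)\sim H$, by (4) and $Q(x)\le|x|^2$.

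If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln H)$, then $2\gamma\sim d\ln H$, and (7) becomes the formula in the Introduction. For two and three risk factors, the optimal budgets are asymptotic to

$$\pi\,\sigma(D)\sqrt{\frac H{\ln H}}\qquad\text{and}\qquad\frac{4\pi}{\sqrt{27}}\,\sigma(D)\,\frac H{\ln H}.$$

If $\lambda_m\ge1/(1+\zeta)$, then $\sigma(D)=1$ and the approximation saves nothing to first order. By Theorem 4.3, the least set-up for bounded relative error has order $y^{(m-1)/4}$.

### 5.2 Twisting the Quadratic Approximation

The algorithm of Huang and Shahabuddin (2003) twists $V=B+Q(Z)/2$ by an amount in $[0,1)$. When the eigenvalues are unequal, it is not logarithmically efficient on $\mathcal L$, however small $\zeta$ is.

To see this, choose $u\in D$ with $Q(u)<1$, and let $h(x)=\max\{Q(x),\langle x,u\rangle^2\}$. Since $\langle x,u\rangle^2\le Q(x)Q^*(u)$, we have $h\in\mathcal L$. Put $b=\sqrt{y/2}$. Since $Q(x)\le h(x)\le|x|^2$, we have $\alpha^2=e^{-4b+o(b)}$.

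Because $V\ge0$, the second moment of their estimator is at least $E(I(h(X)>y)e^{-V})$. Restrict this expectation to the set where $b<B<b+1$ and $|Z-(\sqrt{2b}+1)u|<1$. There $h(X)>y$, and the restricted expectation is

$$\exp\{-(3+Q(u))b+O(\sqrt b)\}.$$

The relative variance is thus at least $\exp\{(1-Q(u)-o(1))b\}$. This is the type of failure described by Glasserman and Wang (1997). The algorithm of Section 4.3 handles the same loss with a budget polynomial in $b$.

### 5.3 A Fixed Loss and a Growing Threshold

In Theorem 4.1(a) the difficult loss depends on $y$. Efficiency is usually studied for one loss as $y\to\infty$, and the lower bound persists there along a sequence of thresholds.

**Theorem 5.1** *Under the assumptions of Theorem 4.1, let $\varepsilon\to0$, and suppose that a method with budget $(1-\delta)N(\gamma)$ is given for each $y$. Then there are one loss $h\in\mathcal L$ and thresholds $y_i\to\infty$ along which $P(|\hat\alpha-\alpha|\le\varepsilon\alpha)\to0$. If all $\lambda_i=1$, one can also arrange that $h=Q$ near the origin and $h(x)/Q(x)\to1$ as $|x|\to\infty$.*

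*Proof.* Choose large $y_i$ with $y_{i+1}\ge100y_i$, such that the bound (12) at $y_i$ is at most $2^{-i}$. Take independent Poisson processes $\Pi_i$ as in Section 4.2, one for each $y_i$, and let $h=\sup_ih_{\Pi_i}$. Then $h\in\mathcal L$. The balls $O_u$ of layer $i$ lie in the shell $\sqrt{y_i}/2<|x|<2\sqrt{y_i}$, and these shells are disjoint.

By (10), earlier layers change $h$ only at points where $h\le5y_{i-1}<y_i$. Later layers change it only at points where $h_0(x)=|x|^2>y_i$. Hence $\{h>y_i\}=\{h_{\Pi_i}>y_i\}$.

The other layers are independent of $\Pi_i$ and can be counted among the method's random numbers, so (12) applies at $y_i$. The sum over $i$ of the success probabilities given $h$ therefore has finite expectation, and they tend to zero for almost every $h$.

If all $\lambda_i=1$, then $h_0=Q$. In that case (10) gives $0\le h-Q\le o(y_i)$ on the $i$th shell, and $h=Q$ off the shells. ■

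Thus, with equal eigenvalues, an approximation that is exact near the origin and asymptotically exact in the tail does not reduce the cost.

### 5.4 How Accurate the Approximation Must Be

Let all $\lambda_i=1$, and now allow $\zeta\le1$ to depend on $y$. Under the other assumptions of Theorem 4.1, the critical accuracy is $2\gamma/K$.

Suppose first that $\zeta\ge(1+\delta')2\gamma/K$ for a fixed $\delta'>0$. By (9), the losses of Section 4.2 satisfy $h\le Q/(1-\tan^2\phi)$, where $\tan^2\phi\sim2(1+\eta)\gamma/K$. With $\eta<\delta'$ they remain in the class, so Theorem 4.1 holds unchanged.

Suppose instead that $\zeta\le(1-\delta')2\gamma/K$. Then (3) gives

$$P((1+\zeta)Q(X)>y)\le e^{K'\zeta/2}e^{-H}\le e^{(1-\delta'/2)\gamma}\alpha$$

for large $y$. Sampling $X$ conditioned on this event gives relative root mean squared error at most $\varepsilon$ with $\lceil K^\kappa e^{-\delta'\gamma/2}\rceil=o(N(\gamma))$ evaluations. For Laplace factors and $\ln(1/\varepsilon)=o(\ln H)$, the critical accuracy is asymptotic to $(m-1)\ln H/H$.

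All of these results are asymptotic statements for fixed $m$, and they count only evaluations of the loss. The difficult losses are general convex functions, and we do not claim that they arise from plain calls and puts. We have not treated indefinite $Q$, or accuracies so high that $\varepsilon^2K^\kappa$ stays bounded.
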